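# Optimal Coupling Weights for Gradient-Tracking Based Distributed Optimization with Noisy Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the messages of a gradient-tracking algorithm are perturbed, the coupling weights determine both how fast the agents agree and how much noise they absorb. Xuan and Wang bounded the resulting error by an increasing function of two spectral radii of the coupling matrix. We ask how small the actual error can be made on a given graph by choosing the weights. At a fixed noise level, the best mean-square error after $K$ iterations has order $N\ln K/K$, where $N$ is the value of a convex program. If the noises of different agents may be correlated, then on every graph $N$ is within absolute constants of the largest fourth moment of a Euclidean embedding that stretches no edge. On planar graphs this is the mean fourth power of the distance. For independent noises we bound $N$ by second and third moments, with sharp exponents, and determine its order on every tree. At a fixed differential-privacy budget, the best error on a bounded-degree graph is proportional to its mean effective resistance. We also show that decreasing both spectral radii can increase the error by a power of the network size.

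**Keywords:** Distributed optimization; Gradient tracking; Differential privacy; Weight design.

## 1 Introduction

A network of $n$ agents, each communicating only with its neighbors in a graph $\mathcal G$, wishes to solve

$$\min_{x\in\mathbb R^r}\ \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ holds $f_i$. The messages are often noisy, because the channel is imperfect or because noise is added for differential privacy [1,2]. Pu [3] made gradient tracking robust to such noise by tracking the cumulative gradient, and Xuan and Wang [4] built a private algorithm on this idea.

In [4] an agent mixes its own clean state with the noisy states of its neighbors. Noise therefore enters through the off-diagonal part $W_o$ of the coupling matrix $W$. Theorem 4 of [4] states that an upper bound on the limiting error increases with $\rho(W_o)$ and with $\rho_w=\rho(W-\mathbf 1\mathbf 1^T/n)$. These two quantities compete, since weakening the links lowers the first and raises the second. This suggests our question: *on a given graph, what is the best accuracy that any coupling achieves?*

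Analyses of gradient tracking with noisy messages [3–7] give upper bounds for a prescribed weight pattern. The recent spectral analysis in [8] concerns gradient noise, whose strength does not depend on the weights. Colla and Hendrickx [9] showed, without noise, that minimizing $\rho_w$ need not optimize performance. For consensus with weight-independent noise, weight design is a convex problem [10], and the error is related to effective resistances and distances [11]. Rajagopal and Wainwright [12] studied damped consensus with noisy messages. They rescale the Laplacian to have unit spectral gap, a normalization that we also use. To our knowledge, no previous work determines the order of the best error of gradient tracking over all couplings.

We prove the following results.

1) We bound the error of the constant-parameter algorithm of [4] from both sides by one functional of the weights. Its minimum determines the best attainable error, up to factors depending only on the condition number (Theorem 1 and Corollary 1).

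2) For noises with unknown correlation, we characterize this minimum geometrically on every graph, up to absolute constants (Theorem 2).

3) For independent noises, explicit weights make it at most a constant times the mean cubed distance, whatever the bottlenecks. We give a lower bound and determine the order on all trees (Theorems 3 and 4).

4) At a fixed privacy budget, the mean effective resistance determines the best error on bounded-degree graphs, and uniform weights attain it up to constants (Theorem 5).

The improvement over spectral bounds can be large. On two cliques joined by an edge, the optimal error constant is bounded. It is at least of order $n^3$ for every rescaling of the Metropolis weights.

Two geometric ideas come from the study of fastest mixing Markov processes. The duality between spectral gap and second moments of embeddings is due to [13,14]. Olesker-Taylor and Zanetti [15] used weighted breadth-first trees to bypass bottlenecks. Their cost is linear in the weights. Ours is nonlinear, because a heavy edge both injects noise and helps to dissipate it.

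Sec. 2 sets up the problem and Sec. 3 treats a given coupling. Secs. 4 and 5 optimize the coupling at fixed noise and at fixed privacy, and Sec. 6 gives examples.

## 2 Preliminaries and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\rho(\cdot)$ for the spectral radius. A superscript $+$ denotes the pseudoinverse. Set $P_0=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-P_0$. The symbol $\operatorname{av}$ denotes the average over all vertices, or over all $n^2$ ordered pairs.

The graph $\mathcal G$ is undirected and connected. It has $n\ge2$ vertices, maximum degree $\Delta$, diameter $D$, and Laplacian $\mathcal L_{\mathcal G}$. We use the graph parameters

$$M_p=\operatorname{av}\operatorname{dist}(i,j)^p,\qquad V_p=\max_\psi\ \operatorname{av}\|\psi_i-\psi_j\|^p,\qquad \bar R=\frac2n\operatorname{tr}\mathcal L_{\mathcal G}^+ .$$

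The maximum is over maps $\psi$ into a Euclidean space that are *1-Lipschitz*, meaning $\|\psi_i-\psi_j\|\le1$ on every edge. The number $\bar R$ is the mean effective resistance between two vertices when each edge is a unit resistor.

A *weighting* $w$ assigns nonnegative numbers to the edges. It has adjacency matrix $A_w$, degree vector $d=A_w\mathbf 1$, and Laplacian $\mathcal L_w=\operatorname{diag}(d)-A_w$. The second smallest eigenvalue of $\mathcal L_w$ is $\lambda_w$. We drop the subscript when it is clear.

A *coupling matrix* is a matrix $W=I-\mathcal L_w$ with $\lambda_w>0$ and all $d_i<1$. These are the matrices allowed in [4] that use only links of $\mathcal G$. We have $W_o=A_w$, and $\rho_w=1-\lambda_w$ whenever $\rho(\mathcal L_w)\le1$.

### 2.2 Distributed optimization with noisy messages

Stack the agents' states and gradients as the rows of $n\times r$ matrices $\boldsymbol x_k$, $\boldsymbol s_k$ and $\nabla F(\boldsymbol x_k)$. We study the algorithm in Sec. 4 of [4]:

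$$\begin{aligned}\boldsymbol s_{k+1}&=W\boldsymbol s_k+W_o\boldsymbol\eta_k+\nabla F(\boldsymbol x_k),\\ \boldsymbol x_{k+1}&=W\boldsymbol x_k+W_o\boldsymbol\xi_k-\alpha(\boldsymbol s_{k+1}-\boldsymbol s_k).\end{aligned}\tag{2}$$

We take $\boldsymbol s_0=0$. Let every row of $\boldsymbol x^*$ be the solution of (1), and define the error

$$E_K=\frac1n\,\mathbb E\|\boldsymbol x_K-\boldsymbol x^*\|^2 .$$

**Assumption 1.** The functions $f_i$ are $\mu$-strongly convex and $L$-smooth. For a given $B>0$, we have $\|\boldsymbol x_0-\boldsymbol x^*\|^2\le nB^2$ and $\|\nabla F(\boldsymbol x^*)\|^2\le n\mu^2B^2$.

We put $\kappa=L/\mu$. Stepsizes always satisfy $0<\alpha\le1/(\mu+L)$, a range that contains the one in Theorem 3 of [4].

**Assumption 2.** The sequences $\{\boldsymbol\eta_k\}$ and $\{\boldsymbol\xi_k\}$ are independent of each other, i.i.d. in $k$, and centered. Each row has second moment at most $\sigma_\eta^2$ and $\sigma_\xi^2$, respectively. In the model $\mathrm{ind}$ the rows are independent. In the model $\mathrm{cor}$ their joint law is arbitrary.

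The first model covers the privacy noise of [4]. The second also covers common interference. We write $\sigma^2=\sigma_\xi^2+\alpha^2\sigma_\eta^2$.

**Definition 1.** Let $U=I$ in the model $\mathrm{ind}$ and $U=\mathbf 1$ in the model $\mathrm{cor}$. The *noise figure* of a weighting with $\lambda_w>0$ is

$$N(w)=\frac1{n\lambda_w}\operatorname{tr}\big(U^TA_w(\mathcal L_w+\lambda_wI)^{-1}A_wU\big),$$

and $N(\mathcal G)=\inf_wN(w)$. A subscript specifies the model when needed.

The noise figure is unchanged when $w$ is multiplied by a positive number.

## 3 Optimization accuracy under a given coupling

**Theorem 1.** Let $W=I-\mathcal L_w$ be a coupling matrix, and set $a=\alpha\mu$ and $\nu=\min\{a,\lambda_w^2/a\}$. Under Assumption 2, the following hold in both models.

1) If $\rho(\mathcal L_w)\le\frac12$ and $\alpha=\lambda_w/(21L)$, every problem satisfying Assumption 1 has
$$E_K\le3B^2e^{-aK}+150\,\kappa\,\sigma^2\lambda_wN(w).$$

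2) Some problem satisfying Assumption 1 has $E_K\ge\frac14B^2e^{-3\nu K}$.

3) Suppose that $f_i(x)=\frac\mu2\|x-q_i\|^2$, that $\mathbb E\boldsymbol\xi_k\boldsymbol\xi_k^T=\sigma_\xi^2UU^T$, and that $\mathbb E\boldsymbol\eta_k\boldsymbol\eta_k^T=\sigma_\eta^2UU^T$. If $aK\ge1$, then
$$E_K\ge\frac{\sigma^2}{20}\min\{1,\lambda_w/a\}\,\lambda_wN(w)\ge\frac{\sigma^2}{20}\,\nu N(w).$$

The proof is in Appendix A.

Let $\mathcal E_K(\mathcal G)$ be the infimum, over coupling matrices and stepsizes, of the supremum of $E_K$ under Assumptions 1 and 2.

**Corollary 1.** If $\sigma_\xi>0$, then in both models

$$\frac{N(\mathcal G)}{60}\le\liminf_{K\to\infty}\frac{K\,\mathcal E_K(\mathcal G)}{\sigma_\xi^2\ln K}\le\limsup_{K\to\infty}\frac{K\,\mathcal E_K(\mathcal G)}{\sigma_\xi^2\ln K}\le3150\,\kappa^2N(\mathcal G).$$

If only multiples of one weighting $w$ are allowed, the same holds with $N(w)$.

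*Proof.* Rescale any weighting so that $\lambda_w=21\kappa\ln K/K$. For large $K$, part 1) applies with $a=\ln K/K$ and gives

$$E_K\le\frac{3B^2}K+3150\,\kappa^2\sigma^2N(w)\frac{\ln K}K .\tag{3}$$

Since $\sigma^2\to\sigma_\xi^2$, the upper bound follows.

Conversely, suppose that a design has worst-case error at most $\sigma_\xi^2N(\mathcal G)\ln K/K$. Part 2) forces $3\nu K\ge(1-o(1))\ln K$, uniformly over such designs. Hence $aK\ge1$ for large $K$. The covariances in part 3) are realized by i.i.d. rows or by identical rows, so that part gives the lower bound. The same argument applies to multiples of a fixed $w$. ∎

## 4 Optimal coupling at a fixed noise level

Define

$$\varphi(w)=\frac1n\operatorname{tr}\big(U^TA_w(\mathcal L_w+I)^{-1}A_wU\big).$$

The function $t\mapsto\varphi(tw)$ is increasing, and $\varphi(w)=N(w)$ when $\lambda_w=1$. Therefore $N(w)\le\varphi(w)$ whenever $\lambda_w\ge1$, and

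$$N(\mathcal G)=\inf\{\varphi(w):\ w\ge0,\ \mathcal L_w\succeq\Pi\}.\tag{4}$$

Let $X$ have the shape of $U$, and let $Y$ be any matrix with $n$ rows. Subscripts denote rows. Call $(X,Y)$ *feasible* if every edge $ij$ satisfies

$$\|X_i-X_j\|^2+\|Y_i-Y_j\|^2\le2\langle X_i,U_j\rangle+2\langle X_j,U_i\rangle.\tag{5}$$

If $(X,Y)$ is feasible, so is $(tX,\sqrt t\,Y)$ for $0\le t\le1$.

**Lemma 1.** Problem (4) is convex, and
$$N(\mathcal G)=\frac1n\max\big\{\|\Pi Y\|^2-\|X\|^2:\ (X,Y)\text{ feasible}\big\}.$$

*Proof.* For $w$ as in (4) and a feasible pair,

$$n\varphi(w)\ge2\langle X,AU\rangle-\langle X,\mathcal LX\rangle-\|X\|^2\ge\langle Y,\mathcal LY\rangle-\|X\|^2\ge\|\Pi Y\|^2-\|X\|^2.\tag{6}$$

The middle inequality is the sum of (5) with weights $w_{ij}$. The first holds for all $w\ge0$ and all $X$, with equality at $X=(\mathcal L+I)^{-1}AU$. Thus $\varphi$ is a maximum of affine functions. At this $X$,

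$$n\,\frac{\partial\varphi}{\partial w_{ij}}=2\langle X_i,U_j\rangle+2\langle X_j,U_i\rangle-\|X_i-X_j\|^2 .$$

Since $(\mathcal L+I)^{-1}\succeq P_0$, we have $\varphi(w)\ge\|d\|^2/n^2$, so (4) has a minimizer. Large uniform weights satisfy the matrix constraint strictly on $\mathbf 1^\perp$.

The Karush–Kuhn–Tucker conditions therefore give a multiplier $YY^T$ with $\mathbf 1^TY=0$ and $\langle Y,\mathcal LY\rangle=\|Y\|^2$. They also give $n\,\partial\varphi/\partial w_{ij}\ge\|Y_i-Y_j\|^2$, with equality when $w_{ij}>0$. This pair is feasible and makes every step of (6) an equality. ∎

### 4.1 Noises with unknown correlation

**Theorem 2.** For every connected graph,
$$\frac{V_4}{128}\le N_{\rm cor}(\mathcal G)\le128\,V_4 .$$

*Proof.* Here $X_i$ is a scalar and the right side of (5) is $2(X_i+X_j)$. We pass between feasible pairs and Lipschitz maps through the Mazur map $p\mapsto\|p\|p$, in the spirit of Matoušek's extrapolation argument [16]. For vectors $p,q$ with norms $s,t$,

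$$\tfrac12(s^2+t^2)\|p-q\|^2\le\|sp-tq\|^2\le2(s^2+t^2)\|p-q\|^2.\tag{7}$$

All three terms are affine in $\langle p,q\rangle\in[-st,st]$. At both endpoints, (7) follows from $s^2+t^2\le(s+t)^2\le2(s^2+t^2)$.

*Lower bound.* Let $\psi$ attain $V_4$. Translate it so that $c=0$ minimizes $\sum_i\|\psi_i-c\|^3$. Then $\sum_i\|\psi_i\|\psi_i=0$. Put

$$X_i=\tfrac14\|\psi_i\|^2,\qquad Y_i=\tfrac{\sqrt3}4\|\psi_i\|\psi_i .$$

On an edge, let $s=\|\psi_i\|$ and $t=\|\psi_j\|$. By (7) and $|s-t|\le1$, the left side of (5) is at most $(\frac18+\frac38)(s^2+t^2)=2(X_i+X_j)$. Since $\Pi Y=Y$, Lemma 1 gives

$$N_{\rm cor}(\mathcal G)\ge\tfrac18\operatorname{av}\|\psi_i\|^4\ge V_4/128 .$$

*Upper bound.* Take an optimal pair with $\Pi Y=Y$, and put

$$S=\operatorname{av}\|Y_i\|^2=N_{\rm cor}(\mathcal G)+\operatorname{av}X_i^2 .$$

The vectors $\Phi_i=(X_i,Y_i)$ satisfy $\operatorname{av}\|\Phi_i\|^2\le2S$. Define $\psi_i$ by $\|\psi_i\|\psi_i=\Phi_i$.

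On an edge, (5) gives $\|\Phi_i-\Phi_j\|^2\le2(\|\Phi_i\|+\|\Phi_j\|)$. The left inequality in (7) then gives $\|\psi_i-\psi_j\|\le2$. Hence $\operatorname{av}\|\psi_i-\psi_j\|^4\le16V_4$. The right inequality in (7) and Cauchy–Schwarz yield

$$2S=\operatorname{av}\|Y_i-Y_j\|^2\le2\operatorname{av}\big[(\|\Phi_i\|+\|\Phi_j\|)\|\psi_i-\psi_j\|^2\big]\le2\sqrt{8S}\sqrt{16V_4}.$$

So $N_{\rm cor}(\mathcal G)\le S\le128V_4$. ∎

On many graphs $V_4$ can be read directly from the distances. Call $\mathcal G$ *$\beta$-padded*, with $\beta\ge1$, if the following holds for every $R>0$. There is a random partition into sets of diameter at most $R$ such that each ball of radius $R/\beta$ lies in one set with probability at least $\frac12$.

Graphs excluding a fixed minor are $O(1)$-padded [17], as are graphs of bounded doubling dimension [18]. Every graph is $O(\ln n)$-padded [19]. The next argument follows Rabinovich [20].

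**Corollary 2.** If $\mathcal G$ is $\beta$-padded and $p\in\{2,4\}$, then
$$\frac{M_p}{16(2\beta)^p}\le V_p\le M_p .$$
In particular, $N_{\rm cor}(\mathcal G)=\Theta(M_4)$ uniformly over planar graphs.

*Proof.* The upper bound is the triangle inequality. For the lower bound, put $R=M_p^{1/p}/2$.

Suppose that a set $Z$ of diameter at most $R$ has at least $n/2$ vertices. Take $\psi_i=\operatorname{dist}(i,Z)$. Since $\operatorname{dist}(i,j)\le\psi_i+\psi_j+R$, Minkowski's inequality gives $\operatorname{av}\psi_i^p\ge(R/2)^p$. Counting the pairs with one vertex in $Z$ gives $V_p\ge(R/2)^p$, which suffices.

Otherwise, draw the random partition and toss a fair coin for each set. On sets showing heads, let $\psi_i$ be the distance from $i$ to the complement of its set. Put $\psi_i=0$ elsewhere. This map is 1-Lipschitz. For each $i$, more than half of the vertices lie in other sets. Hence $\mathbb E\operatorname{av}|\psi_i-\psi_j|^p\ge\frac12\cdot\frac12\cdot\frac14(R/\beta)^p$. ∎

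### 4.2 Explicit weights and independent noises

In a rooted spanning tree, identify each nonroot vertex $v$ with the edge to its parent. Let $T_v$ consist of $v$ and its descendants. Given edge lengths $l_v>0$, let $H_u$ be the length of the path from the root to $u$. Define

$$w_v=\frac1{l_v}\sum_{u\in T_v}H_u ,\tag{8}$$

and give weight zero to edges outside the tree.

**Proposition 1.** For a breadth-first tree with unit lengths, the weighting (8) satisfies $\lambda_w\ge1$, $\rho(\mathcal L_w)\le4nD$, and
$$N_{\rm ind}(w)\le13\operatorname{av}H_u^3,\qquad N_{\rm cor}(w)\le12\operatorname{av}H_u^4 .$$

The proof is in Appendix B. These weights are computed by one pass from the leaves to the root. After rescaling, they achieve (3) as soon as $K/\ln K\ge168\,\kappa nD$.

**Theorem 3.** For every connected graph,
$$\frac{V_2}{8\Delta}\le N_{\rm ind}(\mathcal G)\le13\,M_3 .$$

*Proof.* Some root has $\operatorname{av}H_u^3\le M_3$, so Proposition 1 gives the upper bound.

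For the lower bound, let $X$ be the $0$–$1$ adjacency matrix divided by $\Delta$. Let $Y=\sqrt{2/\Delta}\,\psi$, where $\psi$ attains $V_2$. Each term on the left of (5) is at most $2/\Delta$, and the right side equals $4/\Delta$. Applying Lemma 1 to $(X/4,Y/2)$ gives $N_{\rm ind}(\mathcal G)\ge(V_2/4-1/16)/\Delta$. Mapping the vertices to a regular simplex shows that $V_2\ge\frac12$, which finishes the proof. ∎

Sec. 6 shows that both bounds are sharp in order on bounded-degree graphs. On trees we can close the gap between them.

Root the tree at a centroid, so that $|T_v|\le n/2$ for every nonroot $v$. A *run* is a maximal downward path of nonroot vertices on which $\lfloor\log_2|T_v|\rfloor$ is constant. At most one child shares its parent's value, so the runs partition the nonroot vertices.

**Theorem 4.** Let $\mathcal G$ be a tree, and set $l_v=\sqrt{|P|}$ for each $v$ in a run $P$. Then
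$$N_{\rm ind}(\mathcal G)=\Theta(\operatorname{av}H_u^2)$$
with absolute constants, and the weighting (8) attains this order.

The proof is in Appendix B.

## 5 Optimal coupling at a fixed privacy budget

Weak links admit little noise, but they also make an agent's state more sensitive to its objective function. Fixing the privacy budget therefore changes the design problem.

As in [4], let the entries of $\boldsymbol\eta_k$ and $\boldsymbol\xi_k$ be independent Laplace variables with scales $b_\eta$ and $b_\xi$. An adversary observes $\boldsymbol s_k+\boldsymbol\eta_k$ and $\boldsymbol x_k+\boldsymbol\xi_k$ for $0\le k<K$.

**Definition 2.** Two problems with $\mu$-strongly convex, $L$-smooth objectives are *adjacent* if they differ only at one agent $i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\delta$. The algorithm is *$\epsilon$-differentially private* if, for every $\boldsymbol x_0$ and every adjacent pair, the probabilities of each set of observations differ by a factor of at most $e^\epsilon$.

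The parameter $\delta$ replaces twice the gradient bound of [4], because a strongly convex function has an unbounded gradient on $\mathbb R^r$.

Put $\omega=r\delta/(\mu\epsilon)$. Let $\mathcal E^{\rm dp}(\mathcal G)$ be the infimum of the worst-case $E_K$ under Assumption 1, taken over all $\epsilon$-differentially private choices of $K,W,\alpha,b_\eta,b_\xi$.

**Theorem 5.** There are absolute constants $c_1,c_2>0$ such that, for every connected graph and all sufficiently small $\omega/B$,
$$c_1\frac{\bar R}{\Delta}\le\frac{\mathcal E^{\rm dp}(\mathcal G)}{\omega^2\ln^2(B/\omega)}\le c_2\,\kappa\Delta^3\bar R .$$
The upper bound holds whenever $\omega\le B/e$, using the uniform weights $1/(4\Delta)$.

The proof is in Appendix C.

## 6 Examples

### 6.1 Standard networks

The table gives orders of growth. Its last column is the graph factor in Theorem 5.

| Graph | $N_{\rm ind}$ | $N_{\rm cor}$ | $\bar R$ |
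|---|---|---|---|
| Path | $n^3$ | $n^4$ | $n$ |
| Three-dimensional torus of side $m$ | $m^2$ | $m^4$ | $1$ |
| Complete binary tree | $\ln^2n$ | $\ln^4n$ | $\ln n$ |

The values of $\bar R$ are classical, and those of $N_{\rm cor}$ follow from Theorem 2 and Corollary 2. Theorem 4 gives $N_{\rm ind}$ for the two trees. For the torus, the lower bound follows from Theorem 3 and Corollary 2. The upper bound follows from (C.1) below, where $\lambda_w=\Theta(m^{-2})$. Thus the path attains the upper bound of Theorem 3, and the torus attains the lower bound.

### 6.2 Bottlenecks

Join two cliques of size $n/2\ge3$ by one edge. By Proposition 1, both noise figures of this graph are at most $192$.

The Metropolis weights are $w_{ij}=1/(1+\max\{\deg i,\deg j\})$. They have $d_i\ge\frac12$. Testing the vector equal to $\pm1$ on the two cliques gives $\lambda_w\le8/n^2$. Keeping only the eigenvector $\mathbf 1$ in Definition 1, we get

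$$N_{\rm ind}(w)\ge\frac{\|d\|^2}{n^2\lambda_w^2}\ge\frac{n^3}{256},\qquad N_{\rm cor}(w)\ge\frac{(\mathbf 1^Td)^2}{n^2\lambda_w^2}\ge\frac{n^4}{256}.$$

The two spectral radii give the estimate $N(w)\le\rho(A_w)^2/\lambda_w^2$. On this graph it is at least $n^2/16$ for *every* weighting, since a bridge of weight $t$ forces $\lambda_w\le4t/n$ and $\rho(A_w)\ge t$.

A bottleneck can also be harmless at a fixed privacy budget. Two bounded-degree expanders of equal size joined by an edge have spectral gap $O(1/n)$, but $\bar R=O(1)$.

### 6.3 Smaller spectral radii can give a larger error

Join a hub by spokes to every vertex of the five-dimensional torus of side $m\ge101$, so that $n=m^5+1$. Consider two weightings.

- Let $w$ equal $1$ on the spokes and $0$ elsewhere. Then $\lambda_w=1$ and $\rho(A_w)=m^{5/2}$. Proposition 1 gives $N_{\rm ind}(w)\le13$.
- Let $w'$ equal $2/n$ on the spokes and $m^2$ on the torus. Its Laplacian has eigenvalues $0$ and $2$, and the others lie in $[16,20m^2+2]$. Thus $\lambda_{w'}=2$. Also $\rho(A_{w'})\le10m^2+1<m^{5/2}$, and
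$$N_{\rm ind}(w')\ge\frac{\|A_{w'}\|^2}{2n(20m^2+4)}\ge\frac{m^2}5 .$$

Multiply both weightings by a small $\tau$, and use $\alpha=\tau/(21L)$ for both. The second coupling has strictly smaller $\rho_w$ and strictly smaller $\rho(W_o)$.

Now take the quadratic problem and independent noise of Theorem 1, part 3), with $\kappa=1$. The limiting error is at most $1950\,\tau\sigma^2$ for the first coupling and at least $m^2\tau\sigma^2/50$ for the second. The ratio is $\Omega(n^{2/5})$. So the monotonicity in Theorem 4 of [4] does not extend from the error bound to the error itself.

## 7 Conclusions

With optimally chosen weights, the long-run accuracy of (2) is governed by distances at a fixed noise level. At a fixed privacy budget it is governed by effective resistance. A small spectral gap delays convergence but need not harm this accuracy.

The lower bounds concern (2) with constant parameters, and do not apply to protocols that route or encode messages. Our bounds do not match in their dependence on $\kappa$, or on $\Delta$ in Theorem 5. For independent noises on general graphs, (4) determines the optimum, but a geometric formula like that of Theorem 2 remains open.

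## Appendix A. Proof of Theorem 1

Write $\nabla^*=\nabla F(\boldsymbol x^*)$, so that $\mathbf 1^T\nabla^*=0$. Define

$$z_k=\boldsymbol x_k-\boldsymbol x^*,\qquad u_k=\alpha(\Pi\boldsymbol s_k-\mathcal L^+\nabla^*),\qquad g_k=\alpha(\nabla F(\boldsymbol x_k)-\nabla^*).$$

Then (2) gives

$$\begin{aligned}z_{k+1}&=Wz_k+\mathcal Lu_k-g_k+A(\boldsymbol\xi_k-\alpha\boldsymbol\eta_k),\\u_{k+1}&=Wu_k+\Pi g_k+\alpha\Pi A\boldsymbol\eta_k.\end{aligned}\tag{A.1}$$

Let $P_\ell$ be the projection onto the eigenspace of $\mathcal L$ with eigenvalue $\ell$.

**Part 1).** The matrix $A(\mathcal L+\lambda I)^{-1}A$ has nonnegative entries, since $\mathcal L+\lambda I$ is a nonsingular M-matrix. Entrywise, $\mathbb E\boldsymbol\xi_k\boldsymbol\xi_k^T\le\sigma_\xi^2UU^T$, and likewise for $\boldsymbol\eta_k$. Hence

$$\sum_\ell\frac{\mathbb E\|P_\ell A\boldsymbol\xi_k\|^2+\alpha^2\mathbb E\|P_\ell A\boldsymbol\eta_k\|^2}{\ell+\lambda}\le S:=n\sigma^2\lambda N(w).\tag{A.2}$$

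We first separate the linear response to the noise. Let $\zeta_0=0$ and

$$\zeta_{k+1}=J\zeta_k+\begin{bmatrix}\Pi A(\boldsymbol\xi_k-\alpha\boldsymbol\eta_k)\\ \alpha\Pi A\boldsymbol\eta_k\end{bmatrix},\qquad J=\begin{bmatrix}W&\mathcal L\\0&W\end{bmatrix}.$$

On the eigenspace of $\ell\in[\lambda,\frac12]$, the operator norm of $J$ is

$$\ell/2+\sqrt{(1-\ell)^2+\ell^2/4}\le1-\ell/3 .$$

Moreover, $\sum_{j\ge0}(1-\ell/3)^{2j}\le3/\ell\le6/(\ell+\lambda)$. Independence and (A.2) therefore give $\mathbb E\|\zeta_k\|^2\le12S$.

Put $e_k=[\Pi z_k;u_k]-\zeta_k$ and $c=\lambda/3$. By (A.1), $\|e_{k+1}\|\le(1-c)\|e_k\|+\sqrt2\|g_k\|$. By convexity,

$$\|e_{k+1}\|^2\le(1-c)\|e_k\|^2+\tfrac2c\|g_k\|^2.\tag{A.3}$$

For the network average, (A.1) and the term $\ell=0$ of (A.2) give

$$\mathbb E\|P_0z_{k+1}\|^2\le\mathbb E\big[\|P_0z_k\|^2-2\langle z_k,g_k\rangle+2\langle\Pi z_k,g_k\rangle+\|g_k\|^2\big]+\lambda S.\tag{A.4}$$

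Since $\|\Pi z_k\|^2\le2\|e_k\|^2+2\|\zeta_k\|^2$, we have

$$2\langle\Pi z_k,g_k\rangle\le\tfrac c2\|e_k\|^2+\tfrac c2\|\zeta_k\|^2+\tfrac4c\|g_k\|^2 .$$

Let $\Psi_k=\mathbb E[\|P_0z_k\|^2+\|e_k\|^2]$. Adding (A.3) and (A.4) yields

$$\Psi_{k+1}\le\Psi_k+\mathbb E\big[-\tfrac c2\|e_k\|^2-2\langle z_k,g_k\rangle+\tfrac7c\|g_k\|^2\big]+3\lambda S .$$

Cocoercivity gives $\|g_k\|^2\le\alpha L\langle z_k,g_k\rangle=\frac c7\langle z_k,g_k\rangle$. Strong convexity gives $\langle z_k,g_k\rangle\ge a\|P_0z_k\|^2$. As $c/2\ge a$, we conclude that

$$\Psi_{k+1}\le(1-a)\Psi_k+3\lambda S .$$

Now $3\lambda/a=63\kappa$ and $\Psi_0\le nB^2(1+a^2/\lambda^2)\le\frac32nB^2$. The claim follows from $nE_K\le2\Psi_K+24S$.

**Part 2).** Take $f_i(x)=\frac\mu2\|x-q_i\|^2$, so that $g_k=az_k$. On the eigenspace of $\ell>0$, (A.1) is linear with matrix

$$J_\ell=\begin{bmatrix}1-\ell-a&\ell\\a&1-\ell\end{bmatrix}.$$

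Its first row also describes $P_0z_k$ when $\ell=0$. The eigenvalues of $J_\ell$ are $1-t_\pm$, where $t_-\le t_+$ solve $t^2-(2\ell+a)t+\ell^2=0$. Since $\ell+a\le t_+\le2\ell+a$,

$$\frac{\ell^2}{2\ell+a}\le t_-\le\frac{\ell^2}{\ell+a}.\tag{A.5}$$

If $a\le\lambda$, then $\nu=a$. Take all $q_i=0$ and give $\boldsymbol x_0$ identical rows of norm $B$. Then $\mathbb Ez_K=(1-\nu)^K\boldsymbol x_0$.

If $a>\lambda$, choose the matrix $\boldsymbol q$ with rows $q_i$ so that $\mathcal L\boldsymbol q=\lambda\boldsymbol q$ and $\|\boldsymbol q\|^2=nB^2$. Then $\boldsymbol x^*=0$ and $u_0=a\boldsymbol q/\lambda$. With $\ell=\lambda$, set $\boldsymbol x_0=(1-t_-/\lambda)\boldsymbol q$. The pair $(z_0,u_0)$ is an eigenvector of $J_\lambda$ for $1-t_-$, so $\mathbb Ez_K=(1-t_-)^K\boldsymbol x_0$. By (A.5), $t_-\le\nu$ and $t_-/\lambda\le\frac12$.

In both cases Assumption 1 holds. Since $\nu\le a\le\frac12$, we get $E_K\ge\frac14B^2(1-\nu)^{2K}\ge\frac14B^2e^{-3\nu K}$.

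**Part 3).** The noise at time $K-1-k$ contributes

$$[J_\ell^k]_{11}P_\ell A\boldsymbol\xi_{K-1-k}+\big([J_\ell^k]_{12}-[J_\ell^k]_{11}\big)\alpha P_\ell A\boldsymbol\eta_{K-1-k}$$

to $P_\ell z_K$. In the maximum row sum norm, $\|J_\ell-I\|_\infty\le2(\ell+a)$. For $k\le1/(5(\ell+a))$ we thus have $\|J_\ell^k-I\|_\infty\le e^{2/5}-1<\frac12$. Both coefficients above then have modulus at least $\frac12$.

Since $aK\ge1$, at least $1/(5(\ell+a))$ such values of $k$ lie in $\{0,\dots,K-1\}$. Adding the variances gives

$$nE_K\ge\frac{\sigma^2}{20}\sum_\ell\frac{\|P_\ell AU\|^2}{\ell+a}.$$

Finally, $1/(\ell+a)\ge\min\{1,\lambda/a\}/(\ell+\lambda)$ and $\nu\le\min\{\lambda,\lambda^2/a\}$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 4

Let $o$ be the root. Sums over $v$ exclude $o$, and $v\preceq u$ means $u\in T_v$.

**Step 1: estimates for arbitrary lengths.** For $y\in\mathbb R^n$, Cauchy–Schwarz along the path from $o$ to $u$ gives

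$$(y_u-y_o)^2\le H_u\sum_{v\preceq u}\frac{(y_v-y_{{\rm parent}(v)})^2}{l_v}.$$

Summing over $u$ gives $\|\Pi y\|^2\le y^T\mathcal Ly$. Thus $\lambda_w\ge1$, and it suffices to bound $\varphi(w)$.

Write $y(T_v)=\sum_{u\in T_v}y_u$ and $\bar y=\operatorname{av}y_u$. The flow on a tree with sources $y-\bar y\mathbf 1$ is unique, so

$$y^T\mathcal L^+y=\sum_v\frac{(y(T_v)-\bar y|T_v|)^2}{w_v}.$$

By Cauchy–Schwarz, $\sum_v|T_v|^2/w_v\le\sum_vl_v\sum_{u\in T_v}1/H_u\le n$. Using $(\mathcal L+I)^{-1}\preceq P_0+\mathcal L^+$, we obtain for $y\ge0$

$$y^T(\mathcal L+I)^{-1}y\le\frac2n(\mathbf 1^Ty)^2+\sum_v\frac{y(T_v)^2}{w_v}.\tag{B.1}$$

Let $y$ be column $i$ of $A$. Then $y(T_v)$ is at most $d_i$ if $i\in T_v$, equals $w_v$ if $i$ is the parent of $v$, and vanishes otherwise. Summing (B.1) over $i$ gives

$$n\varphi_{\rm ind}(w)\le\frac2n\sum_id_i^2+\sum_vw_v+\sum_v\frac1{w_v}\sum_{i\in T_v}d_i^2.\tag{B.2}$$

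**Step 2: proof of Proposition 1.** With unit lengths, $d_i\le2w_i\le2w_v$ for $i\in T_v$, and $d_o=\sum_uH_u$. Thus $\max_id_i\le2\sum_uH_u$, which gives $\rho(\mathcal L)\le4nD$. Also $\sum_id_i=2\sum_vw_v=2\sum_uH_u^2$.

By Chebyshev's sum inequality, the first term of (B.2) is at most $8\sum_uH_u^3$. The second is at most $\sum_uH_u^3$. The third is at most $4\sum_{i\ne o}H_iw_i\le4\sum_uH_u^3$. This proves the bound on $N_{\rm ind}$.

For $N_{\rm cor}$, apply (B.1) to $y=d$. We have $d(T_v)\le2\sum_{u\in T_v}H_u^2$, so Cauchy–Schwarz gives $d(T_v)^2/w_v\le4\sum_{u\in T_v}H_u^3$. Hence

$$n\varphi_{\rm cor}(w)\le\frac8n\Big(\sum_uH_u^2\Big)^2+4\sum_uH_u^4\le12\sum_uH_u^4 .\qquad∎$$

**Step 3: upper bound in Theorem 4.** Put $S_v=\sum_{u\in T_v}H_u$ and $H_u^*=\max_{v\preceq u}S_v/|T_v|$, with $H_o^*=0$. Then $H^*\ge H$. Subtree averages at successive depths form a martingale, so Doob's inequality gives $\|H^*\|\le2\|H\|$.

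Intersecting the runs with $T_v$ partitions $T_v$ into paths. Consider one such path, contained in a run $P$ and with top vertex $t$. Each of its vertices $i$ satisfies

$$d_i\le\frac{2S_t}{\sqrt{|P|}}+\sum_{j\notin P,\ j\text{ child of }i}S_j .$$

Along the path, the last sums add up to at most $S_t$. The sum of $d_i^2$ over the path is therefore at most $10S_t^2$. With $t$ ranging over top vertices,

$$\sum_{i\in T_v}d_i^2\le10\sum_tS_t^2=10\sum_{u\in T_v}H_u\sum_{t\preceq u}S_t.\tag{B.3}$$

The top vertices above a given $u$ have distinct values of $\lfloor\log_2|T_t|\rfloor$. Hence

$$\sum_{t\preceq u}|T_t|\le3|T_v|,\qquad\sum_{t\preceq u}\sqrt{|T_t|}\le5\sqrt{|T_v|}.$$

We also have $S_t\le\sqrt{S_vS_t}\le\sqrt{S_v|T_t|H_u^*}$ and $|T_v|\le S_v/H_v$. It follows that $\sum_{t\preceq u}S_t\le5S_v\sqrt{H_u^*/H_v}$. Since $w_v=S_v/l_v$, the third term of (B.2) is at most

$$50\sum_uH_u\sqrt{H_u^*}\sum_{v\preceq u}\frac{l_v}{\sqrt{H_v}}\le100\sum_uH_u^{3/2}\sqrt{H_u^*}\le200\|H\|^2 .$$

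For the first term, apply (B.3) to the children of the root and use $S_t^2\le|T_t|\sum_{u\in T_t}H_u^2$. This gives $\sum_{i\ne o}d_i^2\le15n\|H\|^2$. Also $d_o^2\le(\sum_uH_u)^2\le n\|H\|^2$. The second term is at most $\sum_vl_vS_v=\|H\|^2$, because $l_v\ge1$. In total, $N_{\rm ind}(w)\le233\operatorname{av}H_u^2$.

**Step 4: lower bound in Theorem 4.** Let $\phi_P(u)$ count the vertices $v\in P$ with $v\preceq u$, and put $H_u'=\sum_P\phi_P(u)^{3/2}$. Let $t(P)$ and $b(P)$ be the top and bottom of a run, so that $|T_{t(P)}|\le2|T_{b(P)}|$. Since $H_u\le\sum_{P:\,t(P)\preceq u}|P|^{3/2}$,

$$\|H\|^2\le\sum_P|P|^{3/2}S_{t(P)}\le2\sum_P|P|^{3/2}\sum_{u\in T_{b(P)}}H_u^*\le2\langle H',H^*\rangle .$$

Thus $\|H\|\le4\|H'\|$.

We build a feasible pair downward from $X_o=0$ and $Y_o=0$. Consider a run $v_1,\dots,v_m$, and let $v_0$ be the parent of $v_1$.

- Obtain the row $X_{v_j}$ from $X_{v_{j-1}}$ by adding $\frac12$ in each column $v_{k-1}$ with $j\le k<2j$ and $k\le m$.
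- Obtain $Y_{v_j}$ from $Y_{v_{j-1}}$ by adding $\sqrt j/2$ times a unit vector. Use one unit vector for each child subtree of the root, and choose these vectors orthogonal.

On the edge $v_{j-1}v_j$, each term on the left of (5) is at most $j/4$. The matrix $X$ is nonnegative. Its entry in row $v_j$ and column $v_{j-1}$ has received at least $\lceil j/2\rceil$ increments, so the right side of (5) is at least $j/2$. The pair is therefore feasible.

A run $P$ contributes to $X_u$ at most $2\phi_P(u)$ entries, each at most $\phi_P(u)/2$. Hence $\|X_u\|\le H_u'/\sqrt2$. Also $\|Y_u\|\ge H_u'/3$. Each child subtree of the root has at most $n/2$ vertices, so orthogonality gives $\|P_0Y\|^2\le\frac12\|Y\|^2$. Thus $\|\Pi Y\|^2\ge\|H'\|^2/18$.

Applying Lemma 1 to $(X/18,Y/\sqrt{18})$ gives

$$nN_{\rm ind}(\mathcal G)\ge\frac{\|H'\|^2}{648}\ge\frac{\|H\|^2}{10368}.\qquad∎$$

## Appendix C. Proof of Theorem 5

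Fix an observation sequence and two adjacent problems that differ at agent $i$. As in the sensitivity analysis of [4], the observations determine all states, and only those of agent $i$ differ. Denote the differences, primed minus unprimed, by $\hat s_k$ and $\hat x_k$. They start at zero and satisfy

$$\hat s_{k+1}=(1-d_i)\hat s_k+\hat g_k,\qquad\hat x_{k+1}=(1-d_i)\hat x_k+\alpha d_i\hat s_k-\alpha\hat g_k,$$

where $\hat g_k=\nabla f_i'(x_{i,k}')-\nabla f_i(x_{i,k})$. The density of the observations is a product of Laplace densities. The absolute log-likelihood ratio is therefore at most

$$\Lambda=\sum_{k<K}\Big(\frac{\|\hat s_k\|_1}{b_\eta}+\frac{\|\hat x_k\|_1}{b_\xi}\Big).$$

We will use $\lambda\le2d_i$, which follows from the diagonal entries of $\mathcal L\succeq\lambda\Pi$.

**Upper bound.** Take all weights equal to $1/(4\Delta)$, so that $\rho(\mathcal L)\le\frac12$. Set

$$\alpha=\frac\lambda{21L},\qquad K=\Big\lceil\frac2a\ln\frac B\omega\Big\rceil,\qquad b_\eta=\frac{24\Delta\sqrt r\,\delta K}\epsilon,\qquad b_\xi=\alpha b_\eta .$$

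We claim that $\|\hat s_k\|\le2\delta/d_i$ and $\|\hat x_k\|\le4\alpha\delta/d_i$. If these hold at time $k$, then $\|\hat g_k\|\le\delta+L\|\hat x_k\|\le2\delta$. The recursions then give them at time $k+1$. Since $d_i\ge1/(4\Delta)$, we get $\Lambda\le\epsilon$, so the design is private.

The noise level satisfies $\sigma^2=4r\alpha^2b_\eta^2=(48\Delta\,aK\,\omega)^2$, and $aK\le3\ln(B/\omega)$. Since $\rho(A)\le\frac14$ and $1/\lambda\le\operatorname{tr}\mathcal L^+$,

$$\lambda N_{\rm ind}(w)\le\frac1{16n}\Big(\frac1\lambda+\operatorname{tr}\mathcal L^+\Big)\le\frac{\Delta\bar R}4.\tag{C.1}$$

Part 1) of Theorem 1 now gives $E_K\le3\omega^2+O(\kappa\Delta^3\bar R\,\omega^2\ln^2(B/\omega))$. The first term is absorbed because $\bar R\ge1/(2\Delta)$.

**Lower bound.** Consider any private design. We may assume that its worst-case error is at most $\bar R\,\omega^2\ln^2(B/\omega)$. For small $\omega/B$, part 2) of Theorem 1 forces

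$$\nu K\ge\tfrac12\ln(B/\omega)\ge16.\tag{C.2}$$

In particular $aK\ge1$ and $K\ge32$.

We first bound the noise from below. Fix $i$, and take $f_i(x)=\frac\mu2\|x\|^2$ and $f_i'(x)=f_i(x)+\delta\,\mathbf 1^Tx/\sqrt r$. The differences $\hat s_k,\hat x_k$ then do not depend on the observations. Under the primed problem, there is positive probability that each nonzero entry of these differences has the same sign as the corresponding noise entry. On this event the log-likelihood ratio equals $\Lambda$. Hence $\Lambda\le\epsilon$.

In each coordinate, $(\hat x_k,\alpha\hat s_k)$ follows an affine recursion with the matrix $J_{d_i}$ of Appendix A. Its fixed point is $(0,\alpha\delta/(\sqrt r\,d_i))$. So each coordinate of $\hat s_k$ equals

$$\frac\delta{\sqrt r\,d_i}\big(1-[J_{d_i}^k]_{22}\big).$$

A diagonal similarity makes $J_{d_i}$ symmetric. Thus $[J_{d_i}^k]_{22}$ is a convex combination of the numbers $(1-t_\pm)^k$, and for odd $k$ it is at most $(1-t_-)^k$. By (A.5) and $\lambda/2\le d_i<1$,

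$$1>t_-\ge\frac{\lambda^2}{4(\lambda+a)}\ge\frac\nu8 .$$

By (C.2), $[J_{d_i}^k]_{22}\le\frac12$ for odd $k\in[K/2,K-1]$. There are at least $K/5$ such $k$. Therefore $\epsilon\ge\sqrt r\,\delta K/(10d_ib_\eta)$. As $\sigma_\eta^2=2rb_\eta^2$, this gives

$$\sigma^2d_i^2\ge\frac{\omega^2a^2K^2}{50}\qquad\text{for every }i.$$

Let $p_i$ be column $i$ of $A$ divided by $d_i$, and put $Q_i=p_i^T(\mathcal L+\lambda I)^{-1}p_i$. Then $\lambda N_{\rm ind}(w)=\operatorname{av}d_i^2Q_i$. Since $a^2\min\{1,\lambda/a\}\ge\nu^2$, part 3) of Theorem 1 shows that the worst-case error is at least

$$\frac{\omega^2(\nu K)^2}{1000}\operatorname{av}Q_i.\tag{C.3}$$

It remains to bound $Q_i$ from below. The probability vector $p_i$ has at most $\Delta$ nonzero entries, and $\rho(\mathcal L+\lambda I)\le4$. Hence $Q_i\ge1/(4\Delta)$. All weights are at most one, so $\mathcal L\preceq\mathcal L_{\mathcal G}$ and

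$$Q_i\ge\tfrac12p_i^T\mathcal L^+p_i\ge\tfrac12p_i^T\mathcal L_{\mathcal G}^+p_i .$$

Let $\mathbf e_i$ be the $i$th coordinate vector. Then $\mathbf e_i-p_i$ is a convex combination of vectors $\mathbf e_i-\mathbf e_j$ with $j$ adjacent to $i$. Adjacent vertices have effective resistance at most one, so $(\mathbf e_i-p_i)^T\mathcal L_{\mathcal G}^+(\mathbf e_i-p_i)\le1$. Therefore

$$[\mathcal L_{\mathcal G}^+]_{ii}\le2p_i^T\mathcal L_{\mathcal G}^+p_i+2\le4Q_i+8\Delta Q_i\le12\Delta Q_i .$$

Averaging gives $\operatorname{av}Q_i\ge\bar R/(24\Delta)$. Together with (C.2) and (C.3), this proves the lower bound. ∎
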